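# An exact χ² bound for the parameter goodness-of-fit test with nonlinear parameters and a common prior

Claude

*Autonomous unpublished manuscript*

**Abstract.** The *p*-values of the parameter goodness-of-fit (PG) test, with or without a common prior, rest on a quadratic approximation of the χ² functions. We show that for replicated Gaussian data sets this approximation can be dropped. Let $N$ data sets be compared in $p$ parameters which are arbitrary continuous functions of the fitted quantities, with any number of nuisance parameters, any convex physical region and any log-concave common prior. If $N$ is a prime power, the PG statistic is stochastically bounded by $\chi^2_{(N-1)p}$, for all true parameter values and at any exposure. A related statistic obeys the same bound in arbitrary nonlinear models, including those with several minima. The condition on $N$ is necessary: for every other $N$ there is a model that violates the bound. The proof uses an equivariant form of Gromov's waist inequality. We also treat unequal exposures, and two experiments with different covariance matrices.

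## 1 Introduction

The PG test [1] measures how much the fit of several data sets worsens when they are forced to share their parameters. Coloma, Maltoni and Schwetz [2] extended it to data sets linked by a common prior, and their tests are now used in global analyses of neutrino oscillations [3]. Similar statistics appear in cosmology [4]. Their null distributions are derived by treating each χ² as a quadratic function of the parameters, as in Wilks' theorem [5]. Real fits have nonlinear parameters, physical boundaries and several minima, and Ref. [2] leaves this situation to later work.

For a single data set, counting degrees of freedom can fail badly. If $X\sim\mathcal N(x,I_n)$ and the one parameter of interest is $\theta=|x|$, then at $x=0$ the profiled $\Delta\chi^2$ at the true value follows $\chi^2_n$ rather than $\chi^2_1$. Even for a linear parameter with positivity constraints, the bound by $\chi^2_1$ conjectured by Burrus is false [6]. Known finite-sample methods enlarge the critical value according to the curvature of the model [7], or replace both the statistic and the threshold [8].

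In this work we show that compatibility tests behave much better. When the data sets are replicas of each other, the usual number of degrees of freedom gives a valid *p*-value, with no smoothness assumption and no error term. This holds even when the confidence regions of each data set are grossly wrong. The reason is topological, and the result depends on the number $N$ of data sets. It holds for $N=2,3,4,5,7,8,9,11,\dots$ and fails for $N=6,10,12,\dots$

Our main tool is a lower bound on the Gaussian measure of a neighbourhood of the zero set of an equivariant map. Gromov's waist inequality [9–11] gives such a bound for some unspecified fibre of a continuous map. Akopyan and Karasev [12, Theorem 4.2] showed that for odd maps one can take the zero fibre, which is the case $N=2$ of our Theorem 3. Palić [13] has a version on the sphere for cyclic groups of prime order, under conditions on the actions. For prime $N$ the geometric inequality is therefore close to known results. To our knowledge the extension to prime powers, the converse and the statistical theorems are new.

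The proof follows Gromov's plan of cutting a measure into thin pieces. We cut into a prime number of parts, as in [14], and use smooth cuts with a martingale argument in the spirit of stochastic localisation [15].

The paper is organised as follows. Section 2 defines the test statistics and states the results. Section 3 derives the bound from the waist inequality, which is proved in section 4. Section 5 treats the remaining values of $N$. Section 6 discusses examples and data sets of different precision, and section 7 is a summary. A topological lemma is proved in appendix A.

## 2 Setup and definition of the test statistics

Let $X_1,\dots,X_N\in\mathbb R^n$, $N\ge2$, be independent Gaussian data sets with the same known covariance matrix, which we scale to the identity. The null hypothesis is that they have the same expectation:

$$H_0:\qquad X_S\sim\mathcal N(m,I_n),\quad S=1,\dots,N,\quad\text{for some } m\in\mathbb R^n. \tag{2.1}$$

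We call such data sets *replicas*. The prior comes from further data, independent of the $X_S$. We hold those data fixed, so their distribution plays no role. We write $Q\preceq\chi^2_k$ if $P(Q>u)\le P(\chi^2_k>u)$ for all $u\ge0$.

**Convex models.** A convex model has coordinates $x$, in any finite dimension, with the following properties:

- The prediction $Lx$ is linear.
- The physical region $C$ is closed and convex.
- The prior term $\chi^2_P(x)$ is convex and continuous, and $|Lx|^2+\chi^2_P(x)$ is strongly convex.

The parameters to be compared are $\theta=\psi(x)$, where $\psi:C\to\mathbb R^p$ is *any continuous map*. All other directions are nuisance parameters. For instance, take a model with nonlinear predictions $f$ and a Gaussian prior on some parameters $\xi$. It is convex if the vectors $x=(f,\xi)$ fill a closed convex set and determine $\theta$ continuously.

The prior can be imposed in two ways. The first includes it in each separate fit, as is done in published $\Delta\chi^2$ maps. With $\chi^2_{SP}(x)=|X_S-Lx|^2+\chi^2_P(x)$, we define

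$$\chi^2_{\rm PG}=\inf_\theta\sum_{S=1}^N\Big[\inf_{x\in C,\ \psi(x)=\theta}\chi^2_{SP}(x)-\min_{x\in C}\chi^2_{SP}(x)\Big]. \tag{2.2}$$

The second counts it once. Let $x=(\eta,\xi)$, with a prior that depends only on $\xi$. Give each data set its own point $x_S=(\eta_S,\xi)\in C$, with $\xi$ shared, and define

$$\chi^2_{\rm LR}=\inf_{\psi(x_1)=\dots=\psi(x_N)}\chi^2_{\rm tot}-\min\chi^2_{\rm tot},\qquad \chi^2_{\rm tot}=\sum_S|X_S-Lx_S|^2+\chi^2_P(\xi). \tag{2.3}$$

For $\psi(x)=\eta$ this is the likelihood ratio statistic used in [3]. For $N=2$, in the quadratic approximation, it is the $\chi^2_p$ summand in the decomposition of PG\* found in [2].

**General models.** Now let the prediction $f(x)$, the prior term and $\psi$ be arbitrary continuous functions on a compact parameter space. For $y\in\mathbb R^n$, let $\Theta(y)$ be the convex hull of the values of $\psi$ at all global minima of $|y-f(x)|^2+\chi^2_P(x)$. We define the *displacement statistic*

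$$T=\min\Big\{\sum_S|X_S-Y_S|^2:\ \Theta(Y_1)\cap\dots\cap\Theta(Y_N)\ne\emptyset\Big\}. \tag{2.4}$$

It is the least χ² cost of moving the data until the fitted values agree. We use only that $\Theta$ is upper semicontinuous, with non-empty compact convex values in $\mathbb R^p$. Hence $\Theta$ may also be any continuous estimator. For the least-squares estimator of linear parameters in a linear model, $T$ is the standard PG statistic.

**Theorem 1.** *Let $N$ be a prime power. Under $H_0$, for every $m$, every $p$ and every realisation of the prior,*

$$\chi^2_{\rm PG}\preceq\chi^2_{(N-1)p},\qquad \chi^2_{\rm LR}\preceq\chi^2_{(N-1)p},\qquad T\preceq\chi^2_{(N-1)p}.$$

*The first two bounds hold in every convex model, and the third for every $\Theta$ as above.*

The bounds are attained when $L=I$, $C=\mathbb R^n$, there is no prior, and $\psi$ is linear of rank $p$. The theorem does not assume that the model fits $m$, or that the prior is correct. A small *p*-value therefore points to a difference between the data sets, and cannot be blamed on the prior.

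**Theorem 2.** *(a) Suppose that $N$ is not a prime power and $p\ge2N+1$. Then there are $n$ and a continuous $\psi:\mathbb R^n\to\mathbb R^p$ for which all three bounds of Theorem 1 fail, with $L=I$, $C=\mathbb R^n$, no prior and $m=0$.*

*(b) For every $N$ and $p$, both $\chi^2_{\rm PG}$ and $T$ are $\preceq\chi^2_{Np}$ under $H_0$. Their expectations are at most $Np\,(1-1/N')$ for any prime power $N'\ge N$.*

Thus the usual count of degrees of freedom is valid in all convex models if and only if $N$ is a prime power.

## 3 Derivation of the bound

Let $\gamma$ be the standard Gaussian measure on $\mathbb R^d$. Put

$$\mathcal V=\Big\{(v_1,\dots,v_N)\in(\mathbb R^p)^N:\ \sum_S v_S=0\Big\},\qquad k=\dim\mathcal V=(N-1)p .$$

The symmetric group $\mathfrak S_N$ acts on $\mathcal V$ by permuting the entries.

**Theorem 3 (equivariant waist inequality).** *Let $N$ be a prime power, and let $\mathfrak S_N$ act orthogonally on $\mathbb R^d$. If $F:\mathbb R^d\to\mathcal V$ is continuous and equivariant, then for all $r\ge0$*

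$$\gamma\{x:\ \operatorname{dist}(x,F^{-1}(0))\le r\}\ \ge\ P(\chi^2_k\le r^2). \tag{3.1}$$

We prove this in section 4. Here we deduce Theorem 1.

### 3.1 Convex models

Write $X=(X_1,\dots,X_N)$, $z=(x_1,\dots,x_N)$ and $\mathbf Lz=(Lx_1,\dots,Lx_N)$. Both (2.2) and (2.3) have the form

$$Q=\inf_{\psi(x_1)=\dots=\psi(x_N)}\chi^2_X(z)-\min_z\chi^2_X(z),\qquad \chi^2_X(z)=|X-\mathbf Lz|^2+U(z).$$

Here $U$ is convex, lower semicontinuous and symmetric in the $x_S$, and equals $+\infty$ where the constraints are violated. By strong convexity, the minimiser $\hat z(X)=(\hat x_S(X))_S$ is unique and continuous in $X$. Uniqueness also makes it equivariant.

**Lemma 1.** *For all $X$ and $Y$, $\ \chi^2_X(\hat z(Y))-\chi^2_X(\hat z(X))\le|X-Y|^2$.*

*Proof.* Put $a=\mathbf L\hat z(X)$ and $b=\mathbf L\hat z(Y)$. The function $\chi^2_Y(z)-|\mathbf Lz-b|^2$ is convex. At $\hat z(Y)$ it has the same directional derivatives as $\chi^2_Y$, so it is minimal there. This gives $\chi^2_Y(\hat z(X))\ge\chi^2_Y(\hat z(Y))+|a-b|^2$. Therefore

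$$\begin{aligned}\chi^2_X(\hat z(Y))-\chi^2_X(\hat z(X))&=\chi^2_Y(\hat z(Y))-\chi^2_Y(\hat z(X))+2\langle X-Y,a-b\rangle\\&\le2\langle X-Y,a-b\rangle-|a-b|^2\le|X-Y|^2.\qquad\square\end{aligned}$$

Let $F(Y)\in\mathcal V$ be the list $(\psi(\hat x_S(Y)))_S$ minus its average. If $F(Y)=0$, then $\hat z(Y)$ satisfies the constraint in the definition of $Q$. By Lemma 1,

$$Q\le\operatorname{dist}(X,F^{-1}(0))^2. \tag{3.2}$$

Under $H_0$ the vector $X$ is standard Gaussian around $(m,\dots,m)$, a point fixed by $\mathfrak S_N$. Theorem 3, applied with this point as origin, gives $Q\preceq\chi^2_k$.

For the statistic (2.2), $\hat x_S(Y)=\hat x(Y_S)$ depends only on $Y_S$. In this case (3.2) reads $\chi^2_{\rm PG}\le T$, with $T$ built from the estimator $\psi\circ\hat x$.

### 3.2 General models

If $\Theta$ is a continuous function, then $T=\operatorname{dist}(X,F^{-1}(0))^2$, where $F(Y)$ is $(\Theta(Y_S))_S$ minus its average. Theorem 3 applies directly.

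Otherwise we approximate. Take a locally finite partition of unity $(\phi_a)$ on $\mathbb R^n$, with $\phi_a$ supported within $1/j$ of a point $y_a$. Choose $t_a\in\Theta(y_a)$ and put $\Theta_j=\sum_a\phi_at_a$. By upper semicontinuity and convexity, $y_j\to y$ implies $\operatorname{dist}(\Theta_j(y_j),\Theta(y))\to0$.

Let $T_j$ be the statistic (2.4) for $\Theta_j$. Along a subsequence that realises $\liminf T_j$, the optimal displaced data are bounded, and so are their common values. Passing to convergent subsequences gives an admissible $Y$ for $\Theta$. Hence $T\le\liminf T_j$, and Fatou's lemma yields

$$P(T>u)\le\liminf_j P(T_j>u)\le P(\chi^2_k>u).$$

This proves Theorem 1. $\square$

## 4 The equivariant waist inequality

Write $N=\ell^s$ with $\ell$ prime. Since $F(0)$ is invariant, $F(0)=0$, and (3.1) is immediate for $d\le k$. So let $d>k$.

The plan is to write $\gamma$ as a mixture of measures that are almost $k$-dimensional, each with its centre in $F^{-1}(0)$. Every such measure puts enough mass in a ball around its centre.

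Let $\mathcal M$ be the set of probability measures $e^{-v}\gamma$ with $v$ a finite convex function. For $\mu\in\mathcal M$, let $b(\mu)$ be its mean and $\lambda_1(\mu)\ge\dots\ge\lambda_d(\mu)$ the eigenvalues of its covariance matrix $\operatorname{Cov}\mu$. We use two standard facts [16].

1. Marginals of log-concave functions are log-concave (Prékopa's theorem).
2. For $\mu\in\mathcal M$, the even central moments of a linear function do not exceed those under $\gamma$ (Brascamp and Lieb). In particular $\lambda_1\le1$ and $\int|x-b|^4d\mu\le3d^2$.

### 4.1 Centres

**Lemma 2.** *Fix $r\ge0$ and $0<\delta<1$. There is a map $c:\mathcal M\to\mathbb R^d$, continuous in total variation and commuting with orthogonal transformations, such that*

$$\mu\big(B(c(\mu),r+\delta)\big)\ge(1-\delta)\Big[P(\chi^2_k\le r^2)-\frac{d\,\lambda_{k+1}(\mu)}{\delta^2}\Big]. \tag{4.1}$$

*Proof.* We first find one ball with large mass. Let $\pi$ be the orthogonal projection onto the span of the first $k$ eigenvectors of $\operatorname{Cov}\mu$. By Prékopa's theorem the image of $\mu$ under $\pi$ has a density $e^{-w}$, with $w-|\cdot|^2/2$ convex. Let $a$ minimise $w$. Then $w-|\cdot-a|^2/2$ is convex and minimal at $a$.

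Along each ray from $a$, the density is thus a standard Gaussian times a non-increasing function. Hence $\mu\{|\pi x-a|\le r\}\ge P(\chi^2_k\le r^2)$. By Chebyshev's inequality,

$$\mu\{|(I-\pi)(x-b)|>\delta\}\le d\lambda_{k+1}/\delta^2 .$$

So the ball of radius $r+\delta$ around $a+(I-\pi)b$ has mass at least the bracket in (4.1).

To choose the centre continuously, put $\rho(x)=e^{-\tau|x|^2}\mathbf 1\{|x|\le r+\delta\}$, where $e^{-\tau(r+\delta)^2}=1-\delta$. The quadratic form $|x|^2/2+\tau|y-x|^2$ is positive definite in $(x,y)$. Prékopa's theorem therefore shows that $(\mu*\rho)(y)$ is strictly log-concave. This function is also positive and continuous, and vanishes at infinity. Let $c(\mu)$ be its unique maximiser. Since

$$(1-\delta)\,\mu(B(y,r+\delta))\le(\mu*\rho)(y)\le\mu(B(y,r+\delta)),$$

we obtain (4.1). Convergence in total variation implies uniform convergence of $\mu*\rho$, and hence convergence of the maximisers. Equivariance holds because $\rho$ is radial. $\square$

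### 4.2 Smooth cuts

For $a\ge1$ let

$$W_a=\Big\{(z_j)_{j\in\mathbb Z_\ell}\in(\mathbb R^a)^\ell:\ \sum_jz_j=0\Big\}.$$

A *cut* of $\mu\in\mathcal M$ is specified by a unit vector $\alpha\in W_{k+1}$ and a linear map $A:\mathbb R^d\to\mathbb R^{k+1}$ with $\|A\|\le1$. It is given by

$$s_j(x)=\langle\alpha_j,A(x-b(\mu))\rangle,\qquad\varphi_j=\frac{e^{s_j}}{\sum_ie^{s_i}},\qquad w_j=\int\varphi_j\,d\mu,\qquad\mu_j=\frac{\varphi_j\,\mu}{w_j}. \tag{4.2}$$

Each $\varphi_j$ is positive and log-concave. Hence $\mu_j\in\mathcal M$, and $\mu=\sum_jw_j\mu_j$. Let $\sigma_A(\mu)\in[0,1]$ be the smallest eigenvalue of $A(\operatorname{Cov}\mu)A^T$.

**Lemma 3.** *For each $\varepsilon>0$ there is $\beta=\beta(\varepsilon,d,\ell)>0$ such that $\sigma_A(\mu)\ge\varepsilon$ implies*

$$\sum_jw_j|b(\mu_j)-b(\mu)|^2\ge\beta\qquad\text{for every }\alpha.$$

*Proof.* For $s\in W_1$ let $H(s)=\sum_js_je^{s_j}/\sum_je^{s_j}$. Then $H(ts)=t\Lambda'(t)$, where $\Lambda(t)=\log\sum_je^{ts_j}$. For $s\neq0$ the function $\Lambda$ is strictly convex and $\Lambda'(0)=0$. So $H$ is positive away from the origin and increases along rays. It follows that $H(s)\ge h_\varepsilon>0$ whenever $|s|^2\ge\varepsilon/2$.

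For the vector $s(x)$ of (4.2) we have $\int|s|^2d\mu\ge\varepsilon$ and $\int|s|^4d\mu\le3d^2$. The Paley–Zygmund inequality gives $\mu\{|s|^2\ge\varepsilon/2\}\ge\varepsilon^2/(12d^2)$. By the Cauchy–Schwarz inequality,

$$\frac{h_\varepsilon\varepsilon^2}{12d^2}\le\int H(s)\,d\mu=\sum_jw_j\langle\alpha_j,A(b(\mu_j)-b(\mu))\rangle\le\Big(\sum_jw_j|b(\mu_j)-b(\mu)|^2\Big)^{1/2}.\qquad\square$$

Now start from $\gamma$ and cut repeatedly, along an $\ell$-ary tree of depth $D$. We use one matrix at each level and an arbitrary $\alpha$ at each inner node. The result is a mixture $\gamma=\sum_vw_v\mu_v$ over the leaves. For $I\subset\{1,\dots,d\}$ with $|I|=k+1$, let $P_I$ be the corresponding coordinate projection.

**Lemma 4.** *If every $P_I$ is used at $J$ or more levels, then*

$$\sum_vw_v\lambda_{k+1}(\mu_v)\le\epsilon_J,$$

*where $\epsilon_J\to0$ as $J\to\infty$. The bound does not depend on $D$, the vectors $\alpha$, or the matrices at the other levels.*

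*Proof.* Descend the tree at random with the probabilities $w_j$ of (4.2). The measures $\mu^{(t)}$ visited form a martingale, and so do their means $b^{(t)}$. Hence

$$\sum_t\mathbb E|b^{(t+1)}-b^{(t)}|^2=\mathbb E|b^{(D)}|^2\le d .$$

Fix $A=P_I$. At one of the levels $t$ where $A$ is used, the summand is at most $d/J$. By Lemma 3,

$$\mathbb E\,\sigma_A(\mu^{(t)})\le\varepsilon+\frac{d}{J\beta}.$$

The function $\sigma_A(\mu)$ is the infimum of $\int(\langle e,Ax\rangle-u)^2d\mu$ over unit vectors $e$ and real numbers $u$. It is therefore concave in $\mu$, and the same bound holds for $\mathbb E\,\sigma_A(\mu^{(D)})$.

The sum of the principal minors of order $k+1$ is the elementary symmetric function of the eigenvalues. Since $0\le\operatorname{Cov}\mu\le I$, this gives

$$\lambda_{k+1}(\mu)^{k+1}\le\sum_I\det\big(P_I(\operatorname{Cov}\mu)P_I^T\big)\le\sum_I\sigma_{P_I}(\mu).$$

Thus $\mathbb E\,\lambda_{k+1}(\mu^{(D)})^{k+1}\le\binom d{k+1}\big(\varepsilon+d/(J\beta)\big)$. Since $\varepsilon$ is arbitrary, Jensen's inequality finishes the proof. $\square$

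### 4.3 The space of cuts

Let $E_a$ consist of $\ell$ copies of the closed unit ball of $W_a$, glued along their boundary. Its points are pairs $(z,t)$ with $t\in\mathbb Z_\ell$, where $t$ is irrelevant if $|z|=1$. The generator of $\mathbb Z_\ell$ acts by $((z_j),t)\mapsto((z_{j-1}),t+1)$. This action is free because $\ell$ is prime. Fix a unit vector $\omega\in W_1$. The formula

$$\alpha_j(z,t)=\big(z_j,\ \sqrt{1-|z|^2}\ \omega_{j-t}\big) \tag{4.3}$$

defines a continuous equivariant map from $E_k$ to the unit sphere of $W_{k+1}$.

Label the nodes of the tree of depth $D$ by words in $\mathbb Z_\ell$. Let $\Gamma_D$ be the group of tree automorphisms of the form $g(vj)=g(v)(j+g_v)$, with one $g_v\in\mathbb Z_\ell$ for each inner node $v$.

Let $\mathcal E_{D,a}$ be the product of one copy of $E_a$ for each inner node. The group acts on it by $(ge)_{g(v)}=g_v\cdot e_v$. This action is free: if $ge=e$, then $g_v=0$ at the root, and by induction at every node.

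Identify the leaves of the tree of depth $s$ with $\{1,\dots,N\}$, and put

$$G=\Gamma_s\subset\mathfrak S_N,\qquad\mathcal Y=\mathcal E_{s,p}.$$

**Lemma 5.** *Let $\Phi:\mathcal Y\times\mathcal E_{D,k}\to\mathcal V^{\rm leaves}$ be continuous, and suppose that*

$$\Phi(gy,he)_{h(v)}=g\,\Phi(y,e)_v$$

*for all $g\in G$, $h\in\Gamma_D$ and leaves $v$. Then $\Phi$ has a zero.*

The proof is in appendix A.

### 4.4 Proof of Theorem 3

Since $G$ acts freely on the compact space $\mathcal Y$, there are finitely many continuous functions $\zeta_i:\mathcal Y\to[0,1]$ with two properties. The $G$-translates of the support of each $\zeta_i$ are pairwise disjoint, and the sets $\{\zeta_i=1\}$ cover $\mathcal Y$. Define

$$A_{i,I}(y)=\sum_{g\in G}\zeta_i(g^{-1}y)\,P_I\,g^{-1}.$$

At most one term is non-zero, so $\|A_{i,I}(y)\|\le1$. Moreover,

$$A_{i,I}(gy)=A_{i,I}(y)\,g^{-1},\qquad A_{i,I}(y)=P_I\ \text{ if }\zeta_i(y)=1. \tag{4.4}$$

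Assign $J$ levels of a tree to each pair $(i,I)$, and let $D$ be the total number of levels. Given $(y,e)\in\mathcal Y\times\mathcal E_{D,k}$, cut $\gamma$ along this tree. Use $A_{i,I}(y)$ at the levels assigned to $(i,I)$, and $\alpha(e_v)$ at the inner node $v$.

Each resulting measure $\mu_v(y,e)$ is $\gamma$ times a product of functions $\varphi_j\in(0,1)$, normalised. By induction and dominated convergence, its weight and mean are continuous in $(y,e)$, and the measure itself is continuous in total variation. Equations (4.2)–(4.4) give, again by induction,

$$\mu_{h(v)}(gy,he)=g_*\,\mu_v(y,e).$$

Hence $\Phi(y,e)_v=F(c(\mu_v(y,e)))$ satisfies the hypothesis of Lemma 5. At a zero of $\Phi$, the centres of all leaves lie in $F^{-1}(0)$. By (4.4), every $P_I$ is used at $J$ or more levels, whatever $y$ is. Lemmas 2 and 4 now give

$$\begin{aligned}\gamma\{\operatorname{dist}(\cdot,F^{-1}(0))\le r+\delta\}&\ge\sum_vw_v\,\mu_v\big(B(c(\mu_v),r+\delta)\big)\\&\ge(1-\delta)\Big[P(\chi^2_k\le r^2)-\frac{d\,\epsilon_J}{\delta^2}\Big].\end{aligned}$$

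Letting $J\to\infty$ and then $\delta\to0$ proves (3.1). $\square$

## 5 Other numbers of data sets

### 5.1 A model that violates the bound

We use a theorem of Avvakumov, Mabillard, Skopenkov and Wagner [17, Theorem 1.3(a), with their $k=2$]. It builds on work of Özaydin and of Mabillard and Wagner [18], which underlies the counterexamples to the topological Tverberg conjecture.

> If $N$ is not a prime power, every finite simplicial complex $K$ of dimension $2(N-1)$ admits a continuous map $g:K\to\mathbb R^{2N}$ such that no $N$ pairwise disjoint simplices have a common image point.

We combine it with a collapse onto the cone over a skeleton, an idea related to the constraint method [19] and to the maps with small fibres in [20].

*Proof of Theorem 2(a).* First let $p=2N+1$, and put $\kappa=2(N-1)$. The argument rests on the identity

$$N(\kappa+1)=k+1,\qquad k=(N-1)p. \tag{5.1}$$

Set $n=2(k+1)^2$, and for $0<r<1$ let $h=r^{1/(2k+2)}\ge r$. Choose a cube $\Omega\subset\mathbb R^n$ with vertices in $h\mathbb Z^n$, so large that the probability of some $X_S$ lying within $r$ of its complement is at most $r^{k+1}$. Let $K$ be a simplicial subdivision of the $\kappa$-dimensional skeleton of the cubical grid in $\Omega$, and take $g$ from the theorem above.

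For $x\in\Omega$ put $t_i=2\operatorname{dist}(x_i,h\mathbb Z)/h\in[0,1]$. Let $t_*(x)$ be the $(\kappa+1)$-th largest of the $t_i$. If $t_*<1$, move each coordinate towards its nearest grid point until $t_i$ has become $(t_i-t_*)_+/(1-t_*)$. Call the resulting point $\pi(x)$.

Coordinates with $t_i=1$ stay fixed, so $\pi$ is continuous. At most $\kappa$ coordinates of $\pi(x)$ are off the grid, so $\pi(x)\in K$. Also $|\pi(x)-x|_\infty\le h/2$. Define

$$\psi(x)=(1-t_*(x))\,\big(g(\pi(x)),\,1\big)\in\mathbb R^{2N+1},\qquad\psi(x)=0\ \text{ if }t_*(x)=1.$$

This map is continuous because $g$ is bounded. Extend it to $\mathbb R^n$ by first projecting onto $\Omega$. With $L=I$, no prior and no shared $\xi$, all three statistics equal the squared distance $T$ from $X$ to the set $\{\psi(Y_1)=\dots=\psi(Y_N)\}$.

Suppose $T\le r^2$. Then there are $Y_S$ with a common value of $\psi$ and $|X_S-Y_S|\le r$. If they all lie in $\Omega$, the last coordinate of $\psi$ shows that they share the value of $t_*$. This leaves three cases, in which the constants $C_N$ depend only on $N$.

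1. Some $Y_S$ lies outside $\Omega$. This has probability at most $r^{k+1}$.
2. All $t_*(Y_S)=1$. Then each $X_S$ has $\kappa+1$ coordinates within $r$ of $h(\mathbb Z+\frac12)$. By independence and (5.1), the probability is at most $C_N(r/h)^{k+1}=C_Nr^{k+1/2}$.
3. All $t_*(Y_S)<1$. Then the values $g(\pi(Y_S))$ coincide, so two of the points $\pi(Y_S)$ lie in simplices that meet. For this pair, $|X_S-X_{S'}|_\infty\le3h+2r\le5h$. The probability is at most $C_Nh^n=C_Nr^{k+1}$.

Thus $P(T\le r^2)\le C_N'\,r^{k+1/2}$. On the other hand, $P(\chi^2_k\le r^2)$ is at least a positive constant times $r^k$. For small $r$ the bound of Theorem 1 therefore fails at $u=r^2$.

For $p=2N+1+j$, append $j$ new data coordinates and include them unchanged in $\psi$. This adds an independent $\chi^2_{(N-1)j}$ variable to $T$. Both powers of $r$ increase by $(N-1)j$, and the conclusion is the same. $\square$

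### 5.2 Bounds for all $N$

*Proof of Theorem 2(b).* By section 3 it suffices to treat $T$ for a continuous estimator $\Theta$. If $p>n$, moving all data sets to their average gives $T\preceq\chi^2_{(N-1)n}\preceq\chi^2_{Np}$.

For $p\le n$ we use Gromov's theorem [9; 11, Theorem 1.1]. It states that every continuous $\Theta:\mathbb R^n\to\mathbb R^p$ has a fibre $Z$ with $\operatorname{dist}(X_S,Z)^2\preceq\chi^2_p$. Since $T\le\sum_S\operatorname{dist}(X_S,Z)^2$ and the terms are independent, $T\preceq\chi^2_{Np}$.

For the expectation, take $N'$ replicas. An optimal displacement for all of them is admissible for each subset of size $N$. Averaging over these subsets and applying Theorem 1 gives

$$\mathbb E\,T_N\le\frac N{N'}\,\mathbb E\,T_{N'}\le\frac N{N'}(N'-1)p.\qquad\square$$

For $N=6$, the mean thus exceeds its nominal value $5p$ by a factor of at most $36/35$. The violation in section 5.1 occurs at small $u$. We do not know whether a violation can also occur at conventional significance levels.

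## 6 Examples and data sets of different precision

**Failure of Wilks' theorem in each data set.** Take $\theta=|x|$, $L=I$ and $m=0$, as in the introduction. Each $\Delta\chi^2_S$ at the true value follows $\chi^2_n$. Yet for two replicas

$$\chi^2_{\rm PG}=\tfrac12(|X_1|-|X_2|)^2\preceq\chi^2_1$$

in every dimension, because the two fits have the same bias. Theorem 1 extends this cancellation to all continuous parameters. It also shows that the two-sample analogue of the Burrus conjecture is true.

**The role of convexity.** In a bump search the predictions lie on the $n$ coordinate axes, with amplitudes of modulus at most $n$, say. They can be labelled continuously and injectively by $\theta\in\mathbb R^2$. At $m=0$, with probability tending to one as $n\to\infty$,

$$\chi^2_{\rm PG}=\max_iX_{1i}^2+\max_iX_{2i}^2-\tfrac12\max_i(X_{1i}+X_{2i})^2 .$$

This grows like $2\log n$. Convexity therefore cannot be dropped for $\chi^2_{\rm PG}$ itself, while $T\preceq\chi^2_2$ still holds.

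**Unequal exposures.** Let $X_S\sim\mathcal N(m,\sigma_S^2I_n)$. The unmodified PG statistic now has no dimension-free bound. In the first example it becomes $(|X_1|-|X_2|)^2/(\sigma_1^2+\sigma_2^2)$, which is of order $n$ if $\sigma_1\ne\sigma_2$.

An invertible linear transformation restores the symmetry. Put $\bar\sigma^2=N/\sum_S\sigma_S^{-2}$, and choose an orthogonal matrix $O$ with $\sum_{S'}O_{SS'}/\sigma_{S'}=1/\bar\sigma$ for all $S$. Such a matrix exists because the vectors $(1/\sigma_S)_S$ and $(1/\bar\sigma,\dots,1/\bar\sigma)$ have equal length. Then

$$\tilde X_S=\bar\sigma\sum_{S'}O_{SS'}\frac{X_{S'}}{\sigma_{S'}} \tag{6.1}$$

are independent $\mathcal N(m,\bar\sigma^2I_n)$ vectors, and Theorem 1 applies to them. The transformation preserves the weighted mean, and the weighted sum of squares of every linear function of the data. For linear parameters without a prior or boundaries, it therefore leaves the PG statistic unchanged.

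**Two different experiments.** Suppose that experiments $A$ and $B$ give independent estimates $X_A\sim\mathcal N(m,V_A)$ and $X_B\sim\mathcal N(m,V_B)$ of the same quantities, with arbitrary positive definite covariance matrices. Let $\bar X$ be their inverse-covariance weighted mean and $\Delta=X_A-X_B$. Let $\hat\theta:\mathbb R^n\to\mathbb R^p$ be any continuous estimator, which may include a prior and physical boundaries. Define

$$T_{AB}=\min\Big\{\delta^T(V_A+V_B)^{-1}\delta:\ \hat\theta\Big(\bar X+\frac{\Delta-\delta}2\Big)=\hat\theta\Big(\bar X-\frac{\Delta-\delta}2\Big)\Big\}. \tag{6.2}$$

**Corollary.** *For every $m$, $V_A$, $V_B$ and $\hat\theta$, we have $T_{AB}\preceq\chi^2_p$.*

*Proof.* The vector $\Delta\sim\mathcal N(0,V_A+V_B)$ is independent of $\bar X$. For fixed $\bar X$, the map $\Delta\mapsto\hat\theta(\bar X+\Delta/2)-\hat\theta(\bar X-\Delta/2)$ is odd. In whitened coordinates, $T_{AB}$ is the squared distance from $\Delta$ to its zero set. Apply Theorem 3 with $N=2$ and the transposition acting as $-I$. $\square$

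For a linear estimator $\hat\theta(y)=My$ of rank $p$,

$$T_{AB}=(M\Delta)^T[M(V_A+V_B)M^T]^{-1}M\Delta,$$

which is the standard PG statistic of the two profiled fits.

## 7 Summary

We have shown that for a prime-power number of Gaussian replicas, the PG test with $(N-1)p$ degrees of freedom never overstates the tension in a convex model. No quadratic approximation is involved. The compared parameters may be arbitrary continuous functions, the true values may lie on a boundary, and there may be any number of nuisance parameters. The common prior may be non-Gaussian or even wrong, and it may be counted once or in every fit.

The displacement statistic extends the bound to curved models with several minima. The constructions (6.1) and (6.2) extend it to unequal exposures and to pairs of different experiments. When $N$ is not a prime power the bound can fail, but $p$ additional degrees of freedom always suffice for $\chi^2_{\rm PG}$ and $T$.

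The results assume Gaussian fluctuations with known covariance, and a null hypothesis under which the data sets share their whole expectation. They do not cover low Poisson counts. Nor do they give the distributions of PG\* and PG⁺, which also respond to tension in the directions constrained by the prior.

## A Proof of the topological lemma

The argument counts zeros modulo $\ell$. For $\ell=2$ it is a variant of Gromov's Borsuk–Ulam argument for binary trees [9–12].

Put $\mathcal X=\mathcal Y\times\mathcal E_{D,k}$ and $\Gamma=G\times\Gamma_D$. This group acts freely on $\mathcal X$. The dimension of $\mathcal X$ is

$$k+k(\ell^D-1)=k\ell^D=\dim\mathcal V^{\rm leaves}.$$

Equivariant maps $\Phi$ are the sections of the vector bundle $(\mathcal X\times\mathcal V^{\rm leaves})/\Gamma$ over $\mathcal X/\Gamma$. It suffices to show that the Euler class of this bundle is non-zero with coefficients in $\mathbb Z_\ell$. For odd $\ell$ the bundle is orientable, because $\Gamma$ has odd order.

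**A fundamental class modulo $\ell$.** For $\ell=2$ each $E_a$ is a sphere. Then $\mathcal X/\Gamma$ is a closed manifold and has a fundamental class modulo 2.

For odd $\ell$, orient all $\ell$ balls of $E_a$ by one orientation of $W_a$. The boundary of their sum is $\ell$ times the unit sphere. Let $[\mathcal X]$ be the product of these chains, written in a $\Gamma$-invariant triangulation. Every element of $\Gamma$ maps $[\mathcal X]$ to $\pm[\mathcal X]$, and the sign is $+$ because the element has odd order.

The boundary of $[\mathcal X]$ is $\ell$ times an integral chain, which is then also invariant. For a free action, invariant chains are the same as chains of the quotient. So $[\mathcal X]$ defines a cycle modulo $\ell$ in $\mathcal X/\Gamma$, in which every top-dimensional simplex has coefficient $\pm1$.

**A section with one zero.** For $e=((z_v,t_v))_v\in\mathcal E_{D,a}$ and a leaf $j_1\dots j_D$, set

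$$R_{D,a}(e)_{j_1\dots j_D}=\sum_{i=1}^D\big(z_{j_1\dots j_{i-1}}\big)_{j_i}\in\mathbb R^a .$$

This map is $\Gamma_D$-equivariant, and its values sum to zero over the leaves. It is linear in the variables $z_v$, and different nodes contribute in mutually orthogonal subspaces. By counting dimensions, it is a linear isomorphism from the variables $(z_v)$ onto the zero-sum families. Its zeros are the points with all $z_v=0$. There are $|\Gamma_D|$ of them, so they form a single orbit.

In particular, $R_{s,p}$ maps $\mathcal Y$ to $\mathcal V$ and vanishes on a single orbit $Gy_0$. Choose a continuous function $\zeta$ on $\mathcal Y$ which equals 1 near $y_0$ and whose support has pairwise disjoint $G$-translates. Identify $\mathbb R^k$ with $\mathcal V$, and define

$$\Phi_0(y,e)_v=R_{s,p}(y)+\sum_{g\in G}\zeta(g^{-1}y)\,g\,R_{D,k}(e)_v .$$

This map is equivariant. If it vanishes, averaging over the leaves gives $R_{s,p}(y)=0$. Then $y\in Gy_0$, and hence $R_{D,k}(e)=0$. So $\Phi_0$ vanishes on exactly one $\Gamma$-orbit. Near a zero with $y=y_0$, the space $\mathcal X$ is a product of open balls and $\Phi_0$ is a linear isomorphism.

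The corresponding section thus has a single zero, of local degree $\pm1$. The Euler class takes the value $\pm1$ on the fundamental class, so it is non-zero and every section has a zero. $\square$

## References

[1] M. Maltoni and T. Schwetz, *Testing the statistical compatibility of independent data sets*, Phys. Rev. D 68 (2003) 033020.

[2] P. Coloma, M. Maltoni and T. Schwetz, *Testing the statistical compatibility of data sets with a common prior*, arXiv:2610.28681.

[3] I. Esteban, M. C. Gonzalez-Garcia, M. Maltoni, I. Martinez-Soler, J. P. Pinheiro and T. Schwetz, *NuFit 7.0: global analysis of three-flavor neutrino oscillations: robustness or fragility of the mass ordering determination*, arXiv:2612.27390.

[4] M. Raveri, G. Zacharegkas and W. Hu, *Quantifying concordance of correlated cosmological data sets*, Phys. Rev. D 101 (2020) 103527.

[5] S. S. Wilks, *The large-sample distribution of the likelihood ratio for testing composite hypotheses*, Ann. Math. Statist. 9 (1938) 60.

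[6] P. Batlle, P. Patil, M. Stanley, H. Owhadi and M. Kuusela, *Optimization-based frequentist confidence intervals for functionals in constrained inverse problems: resolving the Burrus conjecture*, arXiv:2310.02461.

[7] I. Andrews and A. Mikusheva, *A geometric approach to nonlinear econometric models*, Econometrica 84 (2016) 1249.

[8] L. Wasserman, A. Ramdas and S. Balakrishnan, *Universal inference*, PNAS 117 (2020) 16880.

[9] M. Gromov, *Isoperimetry of waists and concentration of maps*, Geom. Funct. Anal. 13 (2003) 178.

[10] Y. Memarian, *On Gromov's waist of the sphere theorem*, J. Topol. Anal. 3 (2011) 7.

[11] B. Klartag, *Convex geometry and waist inequalities*, Geom. Funct. Anal. 27 (2017) 130, arXiv:1608.04121.

[12] A. Akopyan and R. Karasev, *Gromov's waist of non-radial Gaussian measures and radial non-Gaussian measures*, arXiv:1808.07350.

[13] N. Palić, *Grassmannians, measure partitions and waists of spheres*, PhD thesis, Freie Universität Berlin (2018).

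[14] R. Karasev, A. Hubard and B. Aronov, *Convex equipartitions: the spicy chicken theorem*, Geom. Dedicata 170 (2014) 263.

[15] R. Eldan, *Thin shell implies spectral gap up to polylog via a stochastic localization scheme*, Geom. Funct. Anal. 23 (2013) 532.

[16] H. J. Brascamp and E. H. Lieb, *On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation*, J. Funct. Anal. 22 (1976) 366.

[17] S. Avvakumov, I. Mabillard, A. Skopenkov and U. Wagner, *Eliminating higher-multiplicity intersections, III. Codimension 2*, arXiv:1511.03501.

[18] M. Özaydin, *Equivariant maps for the symmetric group*, preprint (1987); I. Mabillard and U. Wagner, *Eliminating higher-multiplicity intersections, I. A Whitney trick for Tverberg-type problems*, arXiv:1508.02349.

[19] P. V. M. Blagojević, F. Frick and G. M. Ziegler, *Tverberg plus constraints*, Bull. London Math. Soc. 46 (2014) 953.

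[20] H. Alpert and L. Guth, *A family of maps with many small fibers*, J. Topol. Anal. 7 (2015) 73.
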